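# Concurrent RL Nearly Matches a Learner That Knows the Population

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who runs many reinforcement learning tasks in parallel would like to do as well in each as a learner that was told the distribution of tasks in advance. We determine how close it can come. For episodic MDPs with horizon $H$, we give a concurrent algorithm whose regret per task over $T$ episodes is at most $(1+o(1))\log T/\log\log T$ times that of the best informed learner, plus $O(H)$. This holds for every population with at most $N$ distinct MDPs, once the number of tasks exceeds a quasi-polynomial threshold. It needs no assumption on separation, reachability or cluster sizes, and it extends to low-dimensional families in which all tasks differ. No number of tasks can improve the factor, even in its leading constant. The main step is a procedure that, after $4H+5t$ rounds, predicts how every $t$-episode learning algorithm would perform on the population.

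---

Experience with a population changes how one should learn about its members. A seasoned physician knows which few tests separate the likely diagnoses, and a seasoned teacher knows which exercise exposes a misconception. A new clinic or online course has no such experience, but it may serve a great many people at once. Can breadth replace experience quickly enough to help the first cohort?

Guo and Brunskill (2015) began the formal study of this question in reinforcement learning (RL). For parallel tasks drawn from finitely many MDPs, they explore every state–action pair in every task, cluster the tasks, and then pool data. They obtain a linear speedup when the MDPs have finite diameter and are separated by a gap, and they suggest regret as a route to removing the gap. For bandits, this line of work (Maillard and Mannor 2014) has reached gap-free bounds that are nearly optimal in the worst case (Lee et al. 2023; Lu and Zhang 2026). With $N$ types and many tasks, these bounds amount to $\tilde O(\sqrt{NT})$ regret per task. They do not say whether an algorithm exploits the particular population it faces, on which an informed learner might have constant regret.

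Learning the population is the subject of transfer and meta-learning, where earlier tasks are completed before later ones benefit. Existing guarantees use separation (Brunskill and Li 2013), a known family of priors (Kveton et al. 2021), or training tasks that can each be solved in full (Ye et al. 2023). Work on latent models avoids these requirements at exponential cost. Kwon et al. (2022) learn the best $t$-step policy for a mixture of $N$ bandits with $A$ arms from $\mathrm{poly}(A)+\mathrm{poly}(N,t)^{\min(N,t)}$ tasks of length $t$. For mixtures of MDPs with one episode per task, the cost is exponential in $N$ (Kwon et al. 2021; 2024). Concurrency adds a further obstacle: trying a $t$-episode strategy uses up $t$ episodes of everyone's life, so only a few long trials can follow one another.

We prove three results.

1. After $4H+5t$ rounds, quasi-polynomially many parallel tasks suffice to evaluate all $t$-episode learners (Theorem 1).
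2. Consequently, regret per task is within a factor $(1+o(1))\log T/\log\log T$ of the best informed learner, plus $O(H)$ (Theorem 2).
3. This factor is optimal, however many tasks there are (Theorem 3).

The algorithm never assigns a task to a cluster. It maintains a few experiments that linearly span all others, and repeatedly doubles their length. Several ingredients come from earlier work. The benchmark is that of compound decision theory (Robbins 1951). The spanning sets are barycentric spanners (Awerbuch and Kleinberg 2008), which Liu and Moitra (2025) use to learn low-rank sequence models. Choosing core experiments from second moments follows Kwon et al. (2022), the closest precursor of our method. Alternately merging and shrinking spanning sets resembles the hitting set construction of Forbes and Shpilka (2013).

## Background

An episodic MDP $\theta$ has states in layers $0,\dots,H$, with at most $S$ states per layer. Layer $0$ contains only the start state and layer $H$ only the end state. Taking one of $A$ actions $a$ in state $x$ leads to state $y$ of the next layer with probability $P_\theta(y\mid x,a)$. The reward of an episode is a known function of its states and actions, with values in $[0,1]$. Unknown Bernoulli rewards are covered by recording them in the state. The optimal expected reward of an episode is $V^*_\theta$.

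There are $K$ tasks, with fixed unknown MDPs $\theta_1,\dots,\theta_K$ on common states and actions. The *population* $\mu$ is their empirical distribution, and we write $\mu(f)=\frac1K\sum_k f(\theta_k)$. In each of $T\ge2$ rounds, the decision maker plays one episode in every task, using all data from earlier rounds. If $r_{k,n}$ is the reward of task $k$ in round $n$, the regret per task is

$$\mathrm{Reg}(T)=\frac1K\sum_{k=1}^K\sum_{n=1}^T\mathbb E\big[V^*_{\theta_k}-r_{k,n}\big].$$

A *learner* chooses the actions in a single task from that task's own history. Let $\Delta_\pi(n)\ge0$ be the expected regret of learner $\pi$ in episode $n$, on a task drawn from $\mu$. Our benchmark is the *informed regret*

$$R_\mu(t)=\min_\pi\sum_{n=1}^t\Delta_\pi(n).$$

The minimizer knows all the MDPs and their frequencies, but not which one it faces. It can be taken to be deterministic, and we consider only deterministic learners.

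This benchmark limits every form of sharing. If tasks are drawn independently from a prior $\mu_0$, a learner that knows $\mu_0$ can simulate all the other tasks. Thus no concurrent or sequential method has expected regret per task below $R_{\mu_0}(T)$, while $\mathbb E R_\mu(T)\le R_{\mu_0}(T)$.

Consider the polynomials of degree at most $HT$ in the transition probabilities, viewed as functions on the support of $\mu$. We call the dimension of this space the *rank* of $\mu$. Our only structural assumption is that the rank is at most $N$. Two examples are:

- If there are at most $N$ distinct MDPs, the rank is at most $N$.
- If the MDPs lie in $n$ unknown affine subspaces of dimension $p$, the rank is at most $n(HT+1)^p$. Here all tasks may be different.

We use the inequality of Hoeffding (1963). The mean of $m$ independent variables in $[-1,1]$ deviates from its expectation by more than $\alpha$ with probability at most $2e^{-m\alpha^2/2}$. The same holds for $m$ draws without replacement from a list of values in $[-1,1]$.

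## Concurrent Evaluation of All Learners

Lay the episodes of a task end to end, identifying each end state with the next start state. For states $x$ and $y$ of this chain, a *test from $x$ to $y$* has two parts. The first is a deterministic, history-dependent rule for acting from $x$ until the layer of $y$. The second is an output in $[-1,1]$, determined by the trajectory and equal to zero unless the trajectory ends at $y$.

For a test $f$, let $f(\theta)$ be its expected output in $\theta$ when started at $x$. Let $\mathcal F[x,y]$ be the set of tests from $x$ to $y$, and $\mathcal F_t$ the set of tests of $t$ whole episodes. A test of at most $T$ episodes is a polynomial of degree at most $HT$. If $f\in\mathcal F[x,y]$ and $g\in\mathcal F[y,z]$, running one after the other and multiplying the outputs gives the test $fg\in\mathcal F[x,z]$.

To run a test from $x$ we must first get there. A *lead-in* for $x$ is a test from the start state to $x$; for the start state itself we use the constant $1$. A finite list $W$ of lead-ins defines the seminorm

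$$\|f\|_W=\max_{w\in W}\sqrt{\mu(w^2f^2)}.$$

For tests $u,u'$ from $x$, the quantity $\mu(w^2uu')$ can be measured. We run $wu$ and then $wu'$ in separate episodes of the same task, multiply the outputs, and average over tasks.

An *$e$-basis* for $\mathcal F[x,y]$ relative to $W$ consists of tests $g_1,\dots,g_N\in\mathcal F[x,y]$ and coefficients $a_i(f)\in[-1,1]$, all known to the decision maker, such that

$$\Big\|f-\sum_{i=1}^N a_i(f)g_i\Big\|_W\le e\qquad\text{for all }f\in\mathcal F[x,y].$$

Two lemmas, proved in the appendix, let us build bases. The first shrinks a spanning set and resets its coefficients to $[-1,1]$. The second joins the bases of consecutive intervals.

**Lemma 1 (Compression).** *Let $D\subset\mathcal F[x,y]$ be finite. Suppose each $f\in\mathcal F[x,y]$ has a known approximation $\tilde f=\sum_{u\in D}c_u(f)u$ with $\sum_u|c_u(f)|\le B$ and $\|f-\tilde f\|_W\le e$. From estimates within $\eta$ of $\mu(w^2uu')$, for all $w\in W$ and $u,u'\in D$, one can obtain a $2N(e+B\sqrt{2\eta})$-basis relative to $W$.*

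**Lemma 2 (Composition).** *Let $Y$ be a layer strictly between $x$ and $z$. For each $y\in Y$, let $(g_{y,i})_i$ be an $e$-basis for $\mathcal F[x,y]$ relative to $W$. Let $(g'_{y,j})_j$ be an $e$-basis for $\mathcal F[y,z]$ relative to a list $W_y$ containing every $wg_{y,i}$ with $w\in W$. If $x$ and $z$ are at most $T$ episodes apart, then each $f\in\mathcal F[x,z]$ has a known approximation*

$$\tilde f=\sum_{y,i,j}c_{yij}\,g_{y,i}\,g'_{y,j},\qquad |c_{yij}|\le1,\qquad \|f-\tilde f\|_W\le4|Y|N^2e.$$

Our procedure, ConcurrentSpan, has three phases.

1. Run SPAN (Algorithm 1) on layers $0$ and $H$ with lead-in list $\{1\}$. This gives a basis for $\mathcal F_1$.
2. For $t=1,2,4,\dots$ with $2t\le T$, compose the basis for $\mathcal F_t$ with itself and compress. This gives a basis for $\mathcal F_{2t}$.
3. As soon as a basis $(g_i)$ for $\mathcal F_t$ is ready, obtain estimates $v_i$ of $\mu(g_i)$, in parallel with phase 2. For $f\in\mathcal F_t$, predict $\mu(f)$ by $\sum_i a_i(f)v_i$.

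> **Algorithm 1** SPAN
>
> **Input:** layers $h<h'$, and a lead-in list $W_x$ for each $x$ in layer $h$.
>
> **Output:** a basis for $\mathcal F[x,z]$ relative to $W_x$, for each $x$ in layer $h$ and $z$ in layer $h'$.
>
> 1. If $h'=h+1$, let $D_{xz}$ consist of the $A$ tests $\theta\mapsto P_\theta(z\mid x,a)$, and go to step 6.
> 2. Let $\bar h=\lfloor(h+h')/2\rfloor$. Call SPAN on $h,\bar h$ with the lists $W_x$.
> 3. For each $y$ in layer $\bar h$, let $W_y$ list all products $wg$, where $x$ is in layer $h$, $w\in W_x$, and $g$ is in the basis for $\mathcal F[x,y]$.
> 4. Call SPAN on $\bar h,h'$ with the lists $W_y$.
> 5. Let $D_{xz}$ consist of the products in Lemma 2.
> 6. For all $x,z$ in parallel, take the measurements of Lemma 1 and compress.

The lead-ins in step 3 are deliberately left uncompressed. Compressing them at every layer would multiply the error bound $H$ times in succession, whereas here it is multiplied only once per level of recursion.

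**Theorem 1.** *For $\epsilon,\delta\in(0,1)$ there is a threshold*

$$K_0(\epsilon,\delta)=\frac{A^2\log(2A/\delta)}{\epsilon^6}\,(2NS)^{O(\log 2H)}\,(2N)^{O(\log 2T)}$$

*with the following property. Suppose $\mu$ has rank at most $N$ and $K\ge K_0$. Then ConcurrentSpan uses at most $\epsilon K$ tasks. For each power of two $t\le T$, its predictions for $\mathcal F_t$ are ready after $4H+5t$ rounds. With probability at least $1-\delta$, all predictions are within $\epsilon$ of the true values $\mu(f)$.*

*Proof.* Let $d=\lceil\log_2H\rceil$ and $d'=\lfloor\log_2T\rfloor$, and set

$$\Lambda=(10SN^3)^d(10N^3)^{d'},\qquad \eta=\Big(\frac{\epsilon}{4N\Lambda}\Big)^2,\qquad \gamma=\sqrt{2\eta}.$$

*Accuracy.* Suppose that every measurement is accurate to $\eta$. A one-step test is a multiple in $[-1,1]$ of a member of $D_{xz}$. Lemma 1 with $B=1$ and $e=0$ therefore gives a $2N\gamma$-basis in the base case.

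If both recursive calls return $e$-bases with $e\ge\gamma$, then Lemmas 2 and 1, with $B=SN^2$, give error at most

$$2N\big(4SN^2e+SN^2\gamma\big)\le10SN^3e.$$

The recursion has depth at most $d$.

In phase 2 the middle layer is a single state. Since tests are bounded by $1$, a basis relative to $\{1\}$ is also a basis relative to any lead-in list. So one basis serves for both halves, and each doubling multiplies the error bound by at most $10N^3$.

Every basis for $\mathcal F_t$ thus has error at most $2N\gamma\Lambda$. As $|\mu(r)|\le\|r\|_{\{1\}}$ for any $r$, every prediction has error at most $2N\gamma\Lambda+N\eta\le\epsilon$.

*Rounds.* SPAN is called $2H-1$ times, and each call spends two rounds in step 6. The compression for $\mathcal F_{2^j}$ takes $2^{j+1}$ rounds, and phase 3 for $\mathcal F_t$ takes $t$ rounds. The total is $(4H-2)+(4t-4)+t\le 4H+5t$.

*Tasks.* Each level of recursion enlarges the lead-in lists by a factor of at most $SN$. So the number of quantities measured is at most

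$$Q=2HS^2(SN)^d(A+SN^2)^2+2(d'+1)N^4.$$

Let $m=\lceil18\eta^{-2}\ln(4Q/\delta)\rceil$ and $K_0=6Qm/\eta$, which has the stated form. Order the tasks uniformly at random and call the first $Qm\le\epsilon K$ of them *scouts*. Each measurement averages the outputs of the next $m$ scouts.

Condition on the earlier groups and their data, which determine the test to be run. The error of the measurement has three parts.

- The mean of the test over the unused tasks differs from its mean under $\mu$ by at most $2Qm/K\le\eta/3$.
- The group is drawn without replacement from the unused tasks. Its mean deviates from theirs by more than $\eta/3$ with probability at most $\delta/(2Q)$.
- Given the group, the outputs are independent. Their average deviates from its expectation by more than $\eta/3$ with probability at most $\delta/(2Q)$.

A union bound over the measurements completes the proof. □

For fixed $N$ and $H$, the threshold is polynomial in $S$, $A$ and $T$, and in general it is quasi-polynomial. The number of rounds does not depend on $S$, $A$, $N$ or $\epsilon$. The true rank need not be known, since the procedure can use the largest $N$ that $K$ permits.

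## Concurrent RL in an Unknown Population

While the scouts run ConcurrentSpan, the other tasks use the best learner found so far. Switching to a better learner means paying for its exploration again, so we switch rarely.

Fix a power of two $L$ with $2\le L\le T$, and let $t_j=L^j$ for $j\ge0$. Play arbitrarily in the first $4H+5$ rounds. Epoch $j$ starts after round $4H+5t_j$ and lasts $\ell_j=5(L-1)t_j$ rounds, unless round $T$ comes first. In epoch $j$:

1. Extend each $t_j$-episode learner to $\ell_j$ episodes by repeating the policy it uses in episode $t_j$.
2. Select the learner whose extension has the largest predicted reward.
3. Run that extension, from an empty history, in every task that is not a scout.

Step 2 needs only tests of $t_j$ episodes. The expected average reward of an extension is $\mu(f)$, where $f\in\mathcal F_{t_j}$ runs the learner and outputs

$$\frac{r_1+\dots+r_{t_j}+(\ell_j-t_j)r_{t_j}}{\ell_j}.$$

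**Theorem 2.** *Suppose $\mu$ has rank at most $N$ and*

$$K\ \ge\ K_0\Big(\frac1{2T^2},\frac1T\Big)=A^2\log(2A)\,(2NS)^{O(\log2H)}\,(2N)^{O(\log2T)}.$$

*Then the algorithm above satisfies*

$$\mathrm{Reg}(T)\le(\log_LT+10L)\,R_\mu(T)+4H+8.\tag{1}$$

*In particular, taking $L$ of order $\log T/(\log\log T)^2$ gives*

$$\mathrm{Reg}(T)\le(1+o(1))\frac{\log T}{\log\log T}\,R_\mu(T)+4H+8,\tag{2}$$

*where the $o(1)$ depends only on $T$. Taking $L=2$ gives*

$$\mathrm{Reg}(T)\le11\sum_{j:\,2^j\le T}R_\mu(2^j)+4H+8.\tag{3}$$

*Proof.* Apply Theorem 1 with $\epsilon=1/(2T^2)$ and $\delta=1/T$. The initial rounds contribute at most $4H+5$ to the regret per task. The scouts contribute at most $\epsilon T\le1$, and the failure event at most $\delta T=1$.

Now condition on the scouts and their data, and suppose the predictions are accurate. Expected regret is nonnegative in every task and episode. So the contribution of epoch $j$ is at most the regret under $\mu$ of the selected extension over all $\ell_j$ episodes. This is within $2\epsilon\ell_j$ of the regret of the best extension. Every epoch that starts has $5t_j<T$, so $\sum_j\ell_j\le LT$, and these errors sum to at most $2\epsilon LT\le1$.

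To bound the regret of the best extension, take any learner $\pi$ and write

$$G_j(\pi)=\sum_{t_j/2<n\le t_j}\Delta_\pi(n).$$

Some $n$ in this range has $\Delta_\pi(n)\le2G_j(\pi)/t_j$. Consider following $\pi$ through episode $n$ and then repeating its policy from that episode. This is one of the candidate extensions, and its regret is at most

$$\sum_{n'\le t_j}\Delta_\pi(n')+\ell_j\Delta_\pi(n)\ \le\ \sum_{n'\le t_j}\Delta_\pi(n')+10(L-1)G_j(\pi).\tag{4}$$

For (1), let $\pi$ attain $R_\mu(T)$. There are at most $1+\log_LT$ epochs, and in each the first term of (4) is at most $R_\mu(T)$. The ranges $(t_j/2,t_j]$ are disjoint, so $\sum_jG_j(\pi)\le R_\mu(T)$. Summing gives (1), and (2) follows.

For (3), use in epoch $j$ a learner that attains $R_\mu(t_j)$. Then (4) is at most $11R_\mu(t_j)$. □

Theorem 2 turns any regret bound for known models into a concurrent bound for unknown ones. With $N$ distinct MDPs, an informed learner can treat their optimal policies as the arms of a bandit. An $N$-armed bandit with rewards in $[0,1]$ admits regret $O(\sqrt{Nt})$ (Audibert and Bubeck 2009), so (3) gives $O(H+\sqrt{NT})$ regret per task.

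On easier populations the guarantee is much stronger. Suppose some adaptive sequence of $q$ episodes identifies a task's MDP with certainty. Then $R_\mu(T)\le q$, and (2) gives $O(H+q\log T/\log\log T)$. The algorithm is not told that such a sequence exists, and a typical task may visit only a tiny fraction of its state–action pairs.

## Concurrent RL in a Hard Population

The factor in (2) comes from exploring again in every epoch. We now show that this is unavoidable. In our example, an informed learner pays for one measurement whose parts become useful at many different times. A concurrent algorithm cannot discover how to request a given part until that part's time has come.

**Theorem 3.** *Let $T$ be large. For every $K$ and every concurrent algorithm, there are $K$ tasks with $H=5$, $S,A\le T^2$ and at most $2^{2T}$ distinct MDPs such that*

$$R_\mu(T)\le\frac14+o(1)\qquad\text{and}\qquad\mathrm{Reg}(T)\ge\Big(\frac14-o(1)\Big)\frac{\log T}{\log\log T}.$$

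*The $o(1)$ terms depend only on $T$.*

*Proof.* For an integer $J\ge2$, put $\omega=\lceil\ln J\rceil$, $\lambda=J\omega^2$ and $n_j=\lambda^j$. Take the largest $J$ with $n_{J+1}\le T$. Then $J=(1+o(1))\log T/\log\log T$.

*Construction.* The tasks share a uniformly random key $q^*\in\{1,\dots,J^2\}^J$. For each $j=1,\dots,J$, every task has a *block* $b^j\in\{0,1\}^{n_j}$ and a *table* $z^j\in\{0,1\}^{J^2}$. All these bits are independent and uniform. The task's $j$th *answer* is

$$y_j=\mathrm{parity}(b^j)\oplus z^j(q^*_j).$$

An episode consists of four steps, followed by a move to the end state.

1. The agent reads one bit of its choice from one of the blocks.
2. It either passes, or makes a *query* $q\in\{1,\dots,J^2\}^J$ and observes $z^1(q_1),\dots,z^J(q_J)$.
3. At most one quiz is announced. Quiz $j$ has probability $p_j=1/(J\omega n_j)$.
4. In quiz $j$, the agent guesses $y_j$ and is told whether it was right.

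The reward is $1$, less $1/4$ for a query and $1/2$ for a wrong guess. Thus $V^*_\theta=1$. The bounds on $S$, $A$ and the number of MDPs follow from $J^J\le T/\lambda$ and $\sum_{j\le J}n_j\le T$.

*The informed learner.* It queries $q^*$ once and reads the blocks in order. It knows $y_j$ by episode $2n_j$. On every task its regret is therefore at most

$$\frac14+\frac12\sum_{j=1}^J2n_jp_j=\frac14+\frac1\omega.$$

*A concurrent algorithm.* We first claim that the joint transcript of all tasks before round $n_j$ is independent of $q_j^*$. Condition on the algorithm's random seed, the quiz times, the other digits of the key, all tables, all answers, and all blocks except the $j$th block of each task. These variables are jointly independent of $q_j^*$. Given them and $q^*_j$, the $j$th blocks are independent, each uniform subject to its parity. Before round $n_j$, fewer than $n_j$ bits of each have been read. Those bits are uniform whatever the parities are, which proves the claim.

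Fix one task, and let $X$ be the number of queries made in it. Let $I_j$ be the rounds $n_j,\dots,n_{j+1}-1$. Define three events for this task.

- $E_j$: the first quiz $j$ falls in $I_j$.
- $U_j$: one of the first $J$ queries is made before round $n_j$ and has $q_j=q_j^*$.
- $B_j$: quiz $j$ occurs, and no query with $q_j=q^*_j$ precedes its first occurrence.

Since $p_jn_j=1/(J\omega)$ and $p_jn_{j+1}=\omega$, we have $\Pr(E_j)\ge1-1/(J\omega)-e^{1-\omega}$. By the claim, $\Pr(U_j)\le J/J^2=1/J$.

On $B_j$, the first guess of $y_j$ is wrong with probability $1/2$. To see this, fix the key, the seed, the quiz times, and every block and table bit except this task's $z^j(q_j^*)$. That bit affects observations only through a query with $q_j=q_j^*$ or the result of quiz $j$ in this task. Flipping it therefore preserves both $B_j$ and the guess, but flips $y_j$. Hence the task's expected regret is at least

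$$\frac14\,\mathbb E\Big[X+\sum_{j=1}^J\mathbf 1_{B_j}\Big].$$

Finally, on every outcome,

$$X+\sum_j\mathbf 1_{B_j}\ \ge\ \sum_j\big(\mathbf 1_{E_j}-\mathbf 1_{U_j}\big).\tag{5}$$

This is clear if $X\ge J$. If $X<J$, then whenever $E_j$ holds and both $U_j$ and $B_j$ fail, a query is made during $I_j$. The intervals $I_j$ are disjoint, so (5) follows.

Taking expectations in (5), each task has expected regret at least $(1-o(1))J/4$. Some fixed choice of key and tasks therefore has $\mathrm{Reg}(T)\ge(1-o(1))J/4$. □

This construction uses exponentially many MDPs in order to defeat every $K$. The order of the factor is also tight when all parameters are quasi-polynomial, as we prove in the appendix.

**Proposition 4.** *Fix $c\ge1$ and let $K\le\exp(\log^cT)$. Then Theorem 3 holds with only $\exp(O(\log^3T))$ distinct MDPs and the conclusion $\mathrm{Reg}(T)=\Omega_c(\log T/\log\log T)$.*

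For $c=5$ and large $T$, this includes populations large enough for Theorem 2 to apply.

## Conclusion and Future Work

A large cohort can learn enough about itself, during its own lifetime, to come within a factor $(1+o(1))\log T/\log\log T$ of a learner with complete knowledge of the population. As a function of $T$, this factor is sharp. Neither a gap between models nor the recovery of clusters is needed.

Three limitations remain. The number of tasks we require is quasi-polynomial, and we do not know whether polynomially many suffice. The results are statistical, and we give no bound on computation. We also rely on episodic resets, whereas Guo and Brunskill (2015) work with continuing discounted tasks. An extension to continuing tasks would need a substitute for running two independent tests in the same task.

## Appendix

### Compression

*Proof of Lemma 1.* Choose any finitely supported distribution $\hat\mu$ on MDPs that has rank at most $N$ and agrees with all the estimates to within $\eta$. One exists, because $\mu$ qualifies. (If inaccurate measurements leave no such choice, the algorithm proceeds arbitrarily.) Then

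$$|\mu(w^2uu')-\hat\mu(w^2uu')|\le2\eta\qquad\text{for all }w\in W\text{ and }u,u'\in D.\tag{6}$$

Call a test a *sign test* if it outputs $\pm1$ on every trajectory ending at $y$. There are finitely many sign tests, and every test is a known convex combination of sign tests with the same action rule. So it suffices to find coefficients for sign tests, and to extend them by taking the same convex combinations.

Restrict the functions $\tilde f$, for sign tests $f$, to the support of $\hat\mu$. They span a space of some dimension $n\le N$. Choose sign tests $g_1,\dots,g_n$ that maximize the absolute determinant of $\tilde g_1,\dots,\tilde g_n$ in this space. By Cramer's rule, each sign test $f$ has coefficients $a_i(f)\in[-1,1]$ such that

$$v=\tilde f-\sum_{i=1}^na_i(f)\tilde g_i$$

vanishes on the support of $\hat\mu$.

The function $v$ is a combination of members of $D$ with total absolute weight at most $(N+1)B$. Expanding $v^2$ and using (6), for every $w\in W$,

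$$\mu(w^2v^2)\le\hat\mu(w^2v^2)+2\eta(N+1)^2B^2=2\eta(N+1)^2B^2.$$

Therefore

$$\Big\|f-\sum_ia_i(f)g_i\Big\|_W\le\|f-\tilde f\|_W+\|v\|_W+\sum_i\|\tilde g_i-g_i\|_W\le(N+1)\big(e+B\sqrt{2\eta}\big).$$

Since $N+1\le2N$, this is the stated bound. If $n<N$, pad the basis with zero tests. □

### Composition

*Proof of Lemma 2.* Fix $f\in\mathcal F[x,z]$. For $y\in Y$, let $\mathcal T_y$ be the set of trajectories from $x$ to $y$ that are consistent with the action rule of $f$. For $\tau\in\mathcal T_y$, let $p_\tau(\theta)$ be its probability, and let $f_\tau\in\mathcal F[y,z]$ be the remainder of the test after $\tau$. Then

$$f=\sum_{y\in Y}\sum_{\tau\in\mathcal T_y}p_\tau f_\tau .$$

Expand each remainder in the second basis:

$$f_\tau=\sum_ja_j(f_\tau)\,g'_{y,j}+r_\tau,\qquad\|r_\tau\|_{W_y}\le e.$$

The coefficients are known and lie in $[-1,1]$, so they can serve as the outputs of a test. Thus $u_{y,j}=\sum_{\tau\in\mathcal T_y}a_j(f_\tau)p_\tau$ belongs to $\mathcal F[x,y]$. Expand it in the first basis:

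$$u_{y,j}=\sum_ic_{yij}\,g_{y,i}+r_{y,j},\qquad|c_{yij}|\le1,\qquad\|r_{y,j}\|_W\le e.$$

These coefficients define $\tilde f$, and

$$f-\tilde f=\sum_{y,j}r_{y,j}\,g'_{y,j}+\sum_y\sum_{\tau\in\mathcal T_y}p_\tau r_\tau.\tag{7}$$

Since $|g'_{y,j}|\le1$, the first sum has seminorm at most $|Y|Ne$.

For the second sum, let $b_y(\theta)=\max_{\tau\in\mathcal T_y}|r_\tau(\theta)|$. Pointwise, $b_y\le N+1$. We claim also that $\|b_y\|_{W_y}\le\sqrt N\,e$.

Fix $w\in W_y$. Consider functions on those $\theta$ in the support of $\mu$ with $w(\theta)\ne0$, under the inner product $\langle\phi,\psi\rangle=\mu(w^2\phi\psi)$. By the rank assumption, the $r_\tau$ span a space of dimension at most $N$. Let $(\phi_k)$ be an orthonormal basis of it. The Cauchy–Schwarz inequality gives $r_\tau^2\le e^2\sum_k\phi_k^2$ pointwise for every $\tau$. Hence $\mu(w^2b_y^2)\le Ne^2$, which proves the claim.

The function $\sum_{\tau\in\mathcal T_y}p_\tau$ is also a test in $\mathcal F[x,y]$. So it equals $\sum_i\alpha_ig_{y,i}+r_y$ with $|\alpha_i|\le1$ and $\|r_y\|_W\le e$. Pointwise,

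$$\Big|\sum_{\tau\in\mathcal T_y}p_\tau r_\tau\Big|\le b_y\sum_{\tau\in\mathcal T_y}p_\tau\le\sum_i|g_{y,i}|\,b_y+(N+1)|r_y|.$$

Because $W_y$ contains every $wg_{y,i}$, we have $\|g_{y,i}b_y\|_W\le\|b_y\|_{W_y}\le\sqrt N\,e$. Substituting in (7),

$$\|f-\tilde f\|_W\le|Y|\big(N+N^{3/2}+N+1\big)e\le4|Y|N^2e.\qquad\square$$

### A Hard Population with Fewer MDPs

*Proof of Proposition 4.* Let $M=\lceil\log_2(KT)\rceil$ and $\kappa=\lceil96M^2\ln T\rceil$. Repeat the construction of Theorem 3 with

$$\lambda=J\omega^2\kappa,\qquad p_j=\frac1{J\omega\kappa n_j}.$$

As $\kappa$ is polylogarithmic in $T$, we get $J=\Theta_c(\log T/\log\log T)$.

Replace block $j$ of each task by a $\pm1$ coin with mean $\beta_j=i_j/(2M\sqrt{n_j})$, where the $i_j$ are independent $\mathrm{Binomial}(M,1/2)$ variables. The parity of $i_j$ replaces the parity of the block. Step 1 now tosses a coin of the agent's choice. The number of MDPs is at most $(M+1)^J2^{J^3}=\exp(O(\log^3T))$.

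The informed learner takes the coins in order and tosses coin $j$ a total of $\kappa n_j$ times. By Hoeffding's inequality, rounding the empirical mean recovers $i_j$ except with probability $2e^{-\kappa/(32M^2)}\le2/T^3$. It finishes with coin $j$ by episode $2\kappa n_j$. Its regret on every task is therefore at most $1/4+1/\omega+2J/T^2$.

In the lower bound, only the estimate of $\Pr(U_j)$ needs a new argument. Write $n=n_j$ and

$$s_k=\mathbb E[\beta_j^k\mid i_j\text{ even}]-\mathbb E[\beta_j^k\mid i_j\text{ odd}].$$

For $k<M$ we have $s_k=0$, since $\sum_i(-1)^i\binom Mi i^k=0$. For all $k$ we have $|s_k|\le(2\sqrt n)^{-k}$.

Relative to the uniform distribution on $\xi\in\{\pm1\}^n$, a sequence of $n$ tosses with mean $\beta$ has density

$$\sum_{I\subseteq\{1,\dots,n\}}\beta^{|I|}\prod_{l\in I}\xi_l .$$

By orthogonality, the squared $L^2$ distance between the densities given even and odd parity is

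$$\sum_{k\ge M}\binom nk s_k^2\le\sum_{k\ge M}4^{-k}=\frac43\,4^{-M}.$$

Their total variation distance is thus at most $2^{-M}$.

Condition as in the claim in Theorem 3, with the other coins and their tosses in place of the other blocks. The transcript before round $n_j$ is then a function of the first $n_j$ tosses of coin $j$ in each task. Changing $q_j^*$ changes its distribution by at most $K2^{-M}\le1/T$ in total variation. Hence $\Pr(U_j)\le1/J+1/T$, and (5) again gives regret at least $(1-o(1))J/4$. □
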